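# Global sufficient conditions for the Newtonian action, and Lambert's problem for N bodies in dimension N−1 at zero angular momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $N$-body action, with arbitrary masses, in a Hilbert space $X$. One matrix Riccati equation gives a sufficient condition for a global minimum with fixed ends. For $\dim X\ge2$, it is necessary for all end data exactly when $\dim X\ge 2N-2$, and all strong local minima are global exactly when $\dim X\ge 2N-1$.

In dimension $N-1$, which covers three bodies in the plane and four in space, the condition holds for every motion with zero angular momentum as long as the bodies stay affinely independent. We deduce that two nondegenerate simplices, given up to congruence, are joined in any given time by exactly one such motion, up to isometry. In the same class we treat prescribed nonnegative energy, hyperbolic escape and fall from rest. In particular, for all masses, the brake-to-syzygy map of the planar three-body problem, taken on congruence classes at fixed energy, is a homeomorphism onto an open disc.

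## 1. Introduction

Let $X$ be a real separable Hilbert space, possibly of finite dimension. Fix $N=n+1\ge2$ positive masses $m_i$. A configuration is a point $x=(x_1,\dots,x_N)\in X^N$ with $\sum m_ix_i=0$. Put

$$\|x\|^2=\sum_i m_i|x_i|^2,\qquad r_{ij}=|x_i-x_j|,\qquad U(x)=\sum_{i<j}\frac{m_im_j}{r_{ij}}\in(0,+\infty].$$

Our subject is the following problem of Bolza with an extended real-valued Lagrangian:

$$\text{(V)}\qquad \text{minimize } J(x):=\int_0^T\Big(\tfrac12\|\dot x\|^2+U(x)\Big)dt\quad\text{with } x(0),\ x(T)\text{ given}.$$

The competitors, called arcs, are the $H^1$ paths of configurations. The Hamiltonian is $H(x,p)=\frac12\|p\|^2-U(x)$. A *motion* is a collision-free solution of Newton's equations on an open interval, so collisions at the ends are allowed. Its energy is $h=H(x,\dot x)$.

**Definition 1.** An admissible arc with finite action is a *global minimum* if it minimizes $J$ among all admissible arcs. It is a *strong local minimum* if it does so among those uniformly close to it.

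Existence is settled by the direct method and by Marchal's theorem ([14], [6]; see [9] for general dimension). We use these in the following form.

**(M)** *If $2\le\dim X<\infty$, then (V) has a global minimum for all data, and every global minimum is a motion on $(0,T)$.*

We ask which motions are minima, and when the boundary value problem has only one solution of a recognizable kind. For two bodies this is Lambert's problem (see [1]). For more bodies there are tests for local minimality [8], and bounds on the set where minimizing escape motions fail to be unique [4]. There are also global results for particular symmetric orbits with equal masses [3], [7], [21]. We know of no earlier uniqueness theorem for three bodies with arbitrary masses, end triangles and duration.

Our starting point is the method of quadratic solutions of the Hamilton–Jacobi inequality, due to Zeidan [20], in the dual Hilbert space version of Galewska [10]. In the examples of [10] the quadratic form is a multiple of the identity of $X$, so one function serves in all dimensions. We take a matrix acting on the labels of the bodies and trivially on $X$. For the Newtonian action this test turns out to be global. It is also necessary as soon as the motion leaves one direction of $X$ unused.

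Several ingredients are known.

- The description by Gram matrices and the operator $A$ below come from Albouy and Chenciner [2].
- Convexity of $U$ in the squared distances was used for relative equilibria in [3], [7].
- That an unused dimension makes a local minimum global is a principle of semidefinite programming [5].
- Montgomery [16], [17] proved that bounded motions with zero angular momentum in dimension $N-1$ degenerate repeatedly. Tsygvintsev [19] studied syzygies with a matrix Riccati equation.
- Loeper [12] proved a uniqueness theorem by convexity for a self-gravitating continuum. Our identity (3.7) follows the pattern of the uniqueness argument of Lasry and Lions [11].

Section 2 states the criterion, its exact range of validity and three uniqueness theorems. Section 3 contains the proofs, and Section 4 gives two examples in $\mathbb R^3$.

## 2. Main results

Let $E=\{\xi\in\mathbb R^N:\sum m_i\xi_i=0\}$, with inner product $\sum m_i\xi_i\eta_i$. Its dimension is $n$. We identify a configuration $x$ with the operator

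$$x:X\to E,\qquad xe=(\langle x_i,e\rangle)_i .$$

Then $\|x\|$ is the Hilbert–Schmidt norm. Linear isometries of $X$, including reflections, act by $x\mapsto xR$. The bodies lie in the hyperplane $e^\perp$ exactly when $xe=0$. We write $f\otimes b$ for the operator $e\mapsto\langle b,e\rangle f$.

Let $w_{ij}\in E$ represent the functional $\xi\mapsto\xi_i-\xi_j$. We call $G=xx^*$ the *shape* of $x$. Since $r_{ij}^2=\langle Gw_{ij},w_{ij}\rangle$, polarization shows that the shape and the mutual distances determine each other. Thus a shape is a congruence class, with size retained. It is *nondegenerate* if $G>0$, that is, if the bodies are affinely independent.

Newton's equations read

$$\ddot x=-Ax,\qquad A=\sum_{i<j}\frac{m_im_j}{r_{ij}^3}\,w_{ij}\otimes w_{ij}. \tag{2.1}$$

We have $\langle Ax,x\rangle=U(x)$. Also $A>0$, because

$$\sum_{i<j}m_im_j\,w_{ij}\otimes w_{ij}=\Big(\sum_i m_i\Big)\mathrm{id}_E. \tag{2.2}$$

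The angular momentum is the constant operator $x^*\dot x-\dot x^*x$. For a motion on $(0,T)$ we consider the following condition.

**(R)** The equation $\dot P+P^2+A(t)=0$ has a symmetric solution $P(t):E\to E$ on all of $(0,T)$.

**Theorem 1.** *Let $x$ be a motion on $(0,T)$, $T<\infty$, with energy $h$.*

*(a) If (R) holds, then $x$ extends to an arc which is a global minimum for its ends. Every other global minimum has the same shape as $x$ at every instant. If also $h\ge0$, then $x$ minimizes $J+hT$ among the arcs of all durations with these ends.*

*(b) If $x$ is a strong local minimum and lies in a hyperplane of $X$, then (R) holds.*

In particular, for any $N$, a planar motion which is a strong local minimum in $\mathbb R^3$ is a global minimum. The next theorem gives the dimensions in which no restriction on the motion is needed.

**Theorem 2.** *Fix the masses and let $\dim X\ge2$.*

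*(a) All global minima of (V), for all data, are motions satisfying (R) if and only if $\dim X\ge2N-2$.*

*(b) All strong local minima of (V), for all data, are global if and only if $\dim X\ge2N-1$.*

*(c) If the $2n$ vectors $x_i(0)-x_N(0)$, $x_i(T)-x_N(T)$, $i\le n$, are linearly independent, then (V) has exactly one global minimum.*

In dimension $N-1$, a motion with zero angular momentum supplies its own solution of the Riccati equation.

**Definition 2.** A motion in $X=\mathbb R^n$ is *direct* if its angular momentum is zero and its shape is nondegenerate throughout the open time interval.

For $N=3$ the second requirement says that there is no syzygy (collinear instant). For $N=4$ it says that the bodies are never coplanar. For a direct motion, $P=\dot xx^{-1}$ is symmetric, since $x^*(P-P^*)x$ is the angular momentum. By (2.1), this $P$ satisfies (R).

Our main result is the following.

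**Theorem 3.** *Let $X=\mathbb R^n$, and count motions up to isometry.*

*(a) A direct motion of finite duration $T$ is the unique minimizer of $J$ among the arcs of duration $T$ with the same end shapes.*

*(b) Any two shapes are joined in a given time $T>0$ by at most one direct motion. There is exactly one if at least one of the shapes is nondegenerate.*

*(c) Any two different shapes are joined by at most one direct motion of given energy $h\ge0$. There is exactly one if at least one of the shapes is nondegenerate.*

*(d) Fix $T>0$ and a nondegenerate configuration $x^0$. Consider the initial velocities with zero angular momentum for which the solution from $x^0$ exists and is nondegenerate on $[0,T]$. The shape at time $T$ is a real analytic diffeomorphism from this set onto the set of all nondegenerate shapes.*

For instance, a noncollinear three-body motion with zero angular momentum is determined, up to isometry, by its mutual distances at two consecutive syzygies and the time between them.

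Maderna and Venturelli [13] proved, in every finite dimension $\ge2$, the existence of hyperbolic motions with prescribed initial configuration and limit velocity. For direct motions, with the limit velocity prescribed up to isometry, uniqueness holds as well.

**Theorem 4.** *Let $X=\mathbb R^n$. Every direct motion on $(0,\infty)$ has a limit velocity. For every nondegenerate configuration $x^0$ and every configuration $a$, there is a direct motion on $(0,\infty)$ starting at $x^0$ whose limit velocity has the shape of $a$. It is unique if $a$ has no collision.*

Finally, let $h<0$, and let $\Sigma_h$ be the set of nondegenerate shapes with $U=-h$. Release a configuration of shape $G\in\Sigma_h$ from rest. Let $S(G,t)$ be its shape at time $t$. Let $\tau(G)$ be the supremum of the times up to which the solution exists and stays nondegenerate.

**Theorem 5.** *Let $X=\mathbb R^n$, $n\ge2$, and $h<0$.*

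*(a) The function $\tau$ is finite and continuous, and $S(G,\cdot)$ extends continuously to $\tau(G)$. The map $S$ is injective on $\{(G,t):G\in\Sigma_h,\ 0\le t\le\tau(G)\}$. Its image contains every nondegenerate shape with $U\ge-h$.*

*(b) The map $\Phi(G)=S(G,\tau(G))$ is a homeomorphism of $\Sigma_h$ onto a relatively open set of degenerate shapes. This set contains the total collision, and its closure contains no shape with $U=-h$.*

For $N=3$, $\Phi$ is the syzygy map of Moeckel, Montgomery and Venturelli [15]. They proved its continuity away from the equilateral triangle, and extended it continuously to that triangle for an open set of masses. Theorem 5 removes the restriction on the masses and adds injectivity.

Theorems 3–5 make no assertion for $\dim X<N-1$ or for nonzero angular momentum.

## 3. Proofs of main results

For a fixed motion $x$ on $(0,T)$ we put

$$q(z)=\int_0^T\big(\|\dot z\|^2-\langle A(t)z,z\rangle\big)dt,$$

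where $z$ takes values in $E$ or in the configurations. The letter $C$ denotes constants depending only on the masses. We begin by reducing the comparison of actions to that of the values of $q$.

**Proposition 1.** *Let $x$ be a motion on $(0,T)$ with finite action and energy $h$. Let $y$ be an arc on $[0,\theta T]$, put $z(t)=y(\theta t)$, and suppose that $\int_0^T\langle Az,z\rangle dt<\infty$. If $\theta=1$ or $h\ge0$, then*

$$J(y)+h\theta T\ \ge\ J(x)+hT+\frac{q(z)-q(x)}{2\theta}. \tag{3.1}$$

*Equality implies that $\theta=1$ and that $x(t)$ and $y(t)$ have the same shape for all $t$.*

*Proof.* Let $s_{ij}$ be the mutual distances of $z$. Then

$$J(y)=\frac{q(z)}{2\theta}+\sum_{i<j}m_im_j\int_0^T\Big(\frac{s_{ij}^2}{2\theta r_{ij}^3}+\frac{\theta}{s_{ij}}\Big)dt .$$

The inequality of arithmetic and geometric means gives

$$\frac{s^2}{2\theta r^3}+\frac\theta{2s}+\frac\theta{2s}\ge\frac{3\theta^{1/3}}{2r},$$

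with equality only for $s^3=\theta^2r^3$. Put $W=\int_0^TU(x)dt$. Conservation of energy gives $q(x)=W+2hT$ and $J(x)=2W+hT$. Hence

$$J(y)+h\theta T\ge\frac{q(z)-q(x)}{2\theta}+\frac W2\big(\theta^{-1}+3\theta^{1/3}\big)+hT\big(\theta+\theta^{-1}\big).$$

Finally, $\theta^{-1}+3\theta^{1/3}\ge4$ and $\theta+\theta^{-1}\ge2$, with equality only for $\theta=1$. ∎

If $P$ is as in (R), then every arc $z$ satisfies

$$\|\dot z\|^2-\langle Az,z\rangle=\|\dot z-Pz\|^2+\frac d{dt}\langle Pz,z\rangle . \tag{3.2}$$

For a unit vector $\xi\in E$, the function $p=\langle P\xi,\xi\rangle$ satisfies $\dot p\le-p^2$. So a symmetric solution defined on $(\alpha,\beta)$ obeys

$$-(\beta-t)^{-1}\le P(t)\le(t-\alpha)^{-1}. \tag{3.3}$$

The next lemma is classical (see [18]). We prove it because $A$ may be unbounded at the ends.

**Lemma 1.** *For $T<\infty$, condition (R) holds if and only if $q(f)\ge0$ for all compactly supported $f\in H^1(0,T;E)$. In that case*

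$$\int_0^T\langle Af,f\rangle dt\le\int_0^T\|\dot f\|^2dt\qquad\text{for all } f\in H^1_0, \tag{3.4}$$

*whether $f$ takes values in $E$ or in the configurations.*

*Proof.* Under (R), identity (3.2) gives $q(f)\ge0$ for compactly supported $f$. Density and Fatou's lemma give (3.4).

Conversely, let $\ddot Y=-AY$, $Y(\varepsilon)=0$, $\dot Y(\varepsilon)=\mathrm{id}_E$. Suppose that $Y(s)\xi=0$ for some $s\in(\varepsilon,T)$. The function equal to $Y\xi$ on $[\varepsilon,s]$ and to zero elsewhere has $q=0$, so it minimizes $q$. It therefore solves the linear equation on $(0,T)$, which forces $\xi=0$.

Thus $P_\varepsilon=\dot YY^{-1}$ is a symmetric solution of the Riccati equation on $(\varepsilon,T)$. By (3.3), a subsequence converges locally uniformly to a solution on $(0,T)$ as $\varepsilon\to0$. ∎

**Lemma 2.** *If a motion on $(0,T)$, $T<\infty$, satisfies (R), then for $0<s\le T/2$*

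$$\int_{s/2}^s r_{ij}^{-3}dt\le \frac Cs,\qquad\int_0^sU(x)dt\le Cs^{1/3},\qquad\|\dot x(s)-\dot x(T/2)\|\le Cs^{-1/3}. \tag{3.5}$$

*The same holds with time reversed. In particular, $x$ extends to an arc with finite action.*

*Proof.* Use (3.4) with $f=\varphi w_{ij}$, where $\varphi$ is piecewise linear, equals $1$ on $[s/2,s]$ and vanishes outside $(0,2s)$. This gives the first bound. By Hölder's inequality,

$$\int_{s/2}^s r_{ij}^{-1}dt\le Cs^{1/3},\qquad\int_{s/2}^s r_{ij}^{-2}dt\le Cs^{-1/3}.$$

Since $\|\ddot x\|\le C\sum r_{ij}^{-2}$, summation over dyadic intervals gives the other two bounds. They show that $U(x)$ and $\|\dot x\|^2$ are integrable. ∎

*Proof of Theorem 1.* (a) Let $y$ have the same ends as $x$, and let $z$ be as in Proposition 1. Then $\eta=z-x\in H^1_0$.

By (3.4) and the finiteness of $\int\langle Ax,x\rangle dt=\int U(x)dt$, the expression $\int(\langle\dot x,\dot\eta\rangle-\langle Ax,\eta\rangle)dt$ is continuous in $\eta\in H_0^1$. By (2.1) it vanishes for compactly supported $\eta$, hence for all $\eta$. Therefore

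$$q(z)-q(x)=q(\eta)\ge0,$$

and Proposition 1 gives all the assertions. We note for later use that every other global minimum $y$ satisfies $q(y-x)=0$.

(b) Let $x(t)e\equiv0$, where $|e|=1$, and let $f$ be compactly supported with values in $E$. The squared distances of $x+\varepsilon f\otimes e$ are $r_{ij}^2+\varepsilon^2\langle f,w_{ij}\rangle^2$. Hence

$$J(x+\varepsilon f\otimes e)=J(x)+\tfrac12\varepsilon^2q(f)+O(\varepsilon^4).$$

So $q(f)\ge0$, and Lemma 1 applies. ∎

One construction shows that both bounds in Theorem 2 are sharp.

**Lemma 3.** *Let $2\le d\le2n$. There exist $T>0$, a unit vector $e\in\mathbb R^d$ and a motion $x$ in $\mathbb R^d$, defined on a neighbourhood of $[0,T]$, with the following properties. The motion lies in no hyperplane. The form $q$ is nonnegative on $H^1_0(0,T;E)$, and its kernel is spanned by $f=xe$.*

*Proof.* We place a circular binary far from the other bodies. Take an orthonormal basis $u_1,\dots,u_n$ of $E$ with $u_1$ parallel to $w_{12}$, and orthonormal vectors $e,e_1\in\mathbb R^d$. Choose $b_k,v_k\in e^\perp$, $2\le k\le n$, so that:

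- together with $e_1$ they span $e^\perp$;
- in the configuration $c=\sum_{k\ge2}u_k\otimes b_k$, only bodies $1$ and $2$ coincide.

A generic choice works, because $1\le d-1\le2n-1$.

Write $x=\lambda c+\xi$. As $\lambda\to\infty$, the equation for $\xi$ converges, locally in $C^1$, to the equation in which only bodies $1$ and $2$ interact. For a suitable $\rho>0$ the limit equation has the solutions

$$\xi(t)=\rho\,u_1\otimes(e_1\cos t+e\sin t)+t\sum_{k\ge2}u_k\otimes(v_k+\beta_ke),$$

along which $A=u_1\otimes u_1$. The map

$$(T,\beta)\mapsto\xi(T)e=(\rho\sin T,\,T\beta_2,\dots,T\beta_n)$$

has a nondegenerate zero at $(\pi,0)$.

For large $\lambda$, solve the true equation with the same initial data for $\xi$. The zero persists, and tends to $(\pi,0)$ as $\lambda\to\infty$. We obtain a motion with $x(0)e=x(T)e=0$. A vector annihilated by $x(0)$ and $\dot x(0)$ is orthogonal to $e_1$, $e$ and all $b_k,v_k$, so it is zero. Thus $x$ lies in no hyperplane.

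The Dirichlet operator $-d^2/dt^2-u_1\otimes u_1$ on $(0,\pi)$ has the simple lowest eigenvalue $0$. So for large $\lambda$ the second Dirichlet eigenvalue of $-d^2/dt^2-A$ on $(0,T)$ is positive. Since $f=xe\ne0$ is in its kernel, the first eigenvalue is zero and simple. ∎

*Proof of Theorem 2.* By (2.1), $x(t_0)e=\dot x(t_0)e=0$ implies $xe\equiv0$. Hence every motion lies in a subspace of dimension at most $2n$.

*Sufficiency in (a).* Choose a $2n$-dimensional subspace $X_0\subset X$ containing both end configurations. By (M), problem (V) in $X_0\oplus\mathbb R$ has a global minimum, which is a motion. It lies in a hyperplane, so it satisfies (R). Map that hyperplane onto $X_0$ by an isometry fixing the end configurations. We get a motion in $X$ with the given ends which satisfies (R).

By Theorem 1(a) this motion is a global minimum, and every other global minimum has the same distances. Such a minimum is therefore a motion with the same $A$, and satisfies (R).

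*Sufficiency in (b).* A strong local minimum $x$ is a global minimum on every sufficiently short subinterval $I$. Indeed, an arc on $I$ with action at most $J(x)$ moves by at most $(2J(x)|I|)^{1/2}$. By (a), $x$ is a motion. It lies in a hyperplane because $\dim X>2n$, and Theorem 1 shows that it is global.

*Part (c).* The hypothesis says that $e\mapsto(x(0)e,x(T)e)$ maps $X$ onto $E\times E$. In particular $\dim X\ge2n$ and the ends are collision-free. As shown above, a global minimum $x$ exists, and any other one, $y$, has the same $A$.

For $b\in X$, the function $f=(y-x)b$ solves $\ddot f=-Af$ and vanishes at both ends. Its Wronskian with $xe$ is constant, so

$$\langle\dot f(0),x(0)e\rangle=\langle\dot f(T),x(T)e\rangle\quad\text{for all }e\in X.$$

Hence $\dot f(0)=0$, and $y=x$.

*Necessity in (b).* Let $2\le d\le2n$, and take $x,e,f$ from Lemma 3. The second variation of $J$ at $x$ is

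$$q(\eta)+3\sum_{i<j}m_im_j\int_0^Tr_{ij}^{-5}\langle x_i-x_j,\eta_i-\eta_j\rangle^2dt .$$

If it vanishes, then $\eta=f\otimes b$ for some $b$, and the first variation of the shape is zero:

$$(xb)\otimes f+f\otimes(xb)=0.$$

The zeros of $f$ are isolated, so $xb\equiv0$ and $b=0$. Thus the lowest Dirichlet eigenvalue of the second variation is positive. It stays positive on $[0,T']$ for $T'$ slightly larger than $T$. Taylor's formula for $U$ shows that $x$ is a strong local minimum on $[0,T']$.

Now reflect $x|_{[0,T]}$ in $e^\perp$. This gives a collision-free arc on $[0,T']$ with the same ends and action. It has a corner at $T$, because $\dot f(T)\ne0$. So neither this arc nor $x$ is a global minimum.

*Necessity in (a).* Take the same $x$ on $[0,T]$. It satisfies (R) by Lemma 1. Every global minimum in $\mathbb R^d$ has the form $y=x+f\otimes b$ and satisfies

$$0=yy^*-xx^*=g\otimes f+f\otimes g,\qquad g=x\big(b+\tfrac12|b|^2e\big).$$

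Hence $b+\frac12|b|^2e=0$, so $b=0$ or $b=-2e$. In neither case does $y$ lie in $e^\perp$.

The ends do lie in $e^\perp$. So a global minimum of the problem posed in $e^\perp$ is not a global minimum in $\mathbb R^d$. By Theorem 1(a), applied in $\mathbb R^d$, it violates (R). This covers all dimensions from $2$ to $2n-1$. ∎

*Proof of Theorem 3.* (a) Let $x$ be direct and $P=\dot xx^{-1}$. Let $z$ be an arc on $[0,T]$ with the same end shapes. We claim that $\int\langle Az,z\rangle dt<\infty$ and

$$q(z)-q(x)\ge\int_0^T\|\dot z-Pz\|^2dt. \tag{3.6}$$

There are isometries with $z(0)=x(0)R_0$ and $z(T)=x(T)R_1$. Put $z^0=x(\chi R_0+(1-\chi)R_1)$, where $0\le\chi\le1$ is smooth, equal to $1$ near $0$ and to $0$ near $T$. Then $\langle Az^0,z^0\rangle\le U(x)$ and $z-z^0\in H^1_0$. With (3.4) this gives the finiteness.

Approximate $z-z^0$ in $H^1$ by compactly supported $\eta^k$, and set $z^k=z^0+\eta^k$. By (3.4), $q(z^k)\to q(z)$. Near the ends $z^k$ has the shape of $x$, so $\langle Pz^k,z^k\rangle=\langle Px,x\rangle$ there. Subtracting the identities (3.2) for $z^k$ and $x$ gives

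$$q(z^k)-q(x)=\int_0^T\|\dot z^k-Pz^k\|^2dt .$$

Passing to the limit on compact subintervals proves (3.6).

By (3.1) and (3.6), $x$ minimizes $J$. If $y$ has the same action, then $\dot y=Py$, so $y=xR$ with $R$ constant. Equality of the shapes gives $RR^*=\mathrm{id}$.

When $h\ge0$, the same argument shows that $x$ is the unique minimizer of $J+hT$ over all durations, for its end shapes. This proves (a), and uniqueness in (b) and (c).

*Existence in (b).* By time reversal we may assume that the initial shape is nondegenerate. Minimize $J$ among the arcs in $\mathbb R^{n+1}$ with the given end shapes. The admissible ends form compact sets, so a minimizer $x$ exists. By (M), every minimizer is a motion.

For antisymmetric $\Omega$, the variations $x\exp(\varepsilon t\Omega)$ are admissible. They give $\int\langle\dot x,x\Omega\rangle dt=0$, so the angular momentum is zero.

If $x(0)e=0$, then $x(0)^*\dot x(0)e=\dot x(0)^*x(0)e=0$. As $x(0)^*$ is injective, $\dot x(0)e=0$, and so $xe\equiv0$. Thus $x$ lies in the $n$-dimensional space $X_0=(\ker x(0))^\perp$.

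Suppose that $x(t_0)e=0$ for some $t_0\in(0,T)$ and some nonzero $e\in X_0$. Reflecting $x$ in $e^\perp$ after time $t_0$ gives another minimizer, which must be of class $C^1$. Hence $\dot x(t_0)e=0$ and $xe\equiv0$. This contradicts $x(0)e\neq0$. So $x$ is direct.

*Existence in (c).* Let $\phi(T)$ be the minimum in (b). Rescaling time gives $\phi(\theta T)\le\max(\theta,\theta^{-1})\phi(T)$, so $\phi$ is continuous. Since the shapes differ, $\phi(T)\to\infty$ as $T\to0$.

A minimizer stays within distance $(2T\phi(T))^{1/2}$ of its initial point. Since $U(x)\ge c/\|x\|$ for some $c>0$,

$$\phi(T)\ge\frac{cT}{\|x(0)\|+(2T\phi(T))^{1/2}} .$$

Hence $\phi(T)\to\infty$ as $T\to\infty$ too.

So $\phi(T)+hT$ attains its minimum. Differentiating with respect to a linear change of time gives $\int(\frac12\|\dot x\|^2-U)dt=hT$ for the corresponding direct motion. Its energy is therefore $h$.

(d) The velocities in question are $P_0x^0$, where $P_0$ ranges over an open set of symmetric operators. The map is analytic, and it is bijective by (b). Linearize the system $\dot G=PG+GP$, $\dot P=-P^2-A$. This gives

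$$\frac d{dt}\operatorname{tr}(\delta P\,\delta G)=2\operatorname{tr}(\delta P\,G\,\delta P)+\frac32\sum_{i<j}\frac{m_im_j}{r_{ij}^5}\langle\delta G\,w_{ij},w_{ij}\rangle^2 .$$

If $\delta G(0)=\delta G(T)=0$, integration yields $\delta P\equiv0$. So the differential is invertible. ∎

The last two theorems need a compactness property.

**Lemma 4.** *Let $x^k$ be direct motions on bounded intervals $(0,T_k)$, with $T_k\to T\in(0,\infty]$. Suppose that $x^k(0)$ and $\dot x^k(T_k/2)$ are bounded. Then a subsequence converges in $C^1_{\rm loc}(0,T)$ to a motion $x$. Moreover $x^k(0)\to x(0)$, and $x^k(T_k)\to x(T)$ if $T<\infty$. If $x$ is nondegenerate at one instant, possibly an end, then $x$ is direct.*

*Proof.* By (3.5), the $x^k$ are equicontinuous up to the ends and uniformly Lipschitz on compact subintervals. Take a convergent subsequence.

By (3.5) and Fatou's lemma, $r_{ij}^{-3}$ is locally integrable for the limit. Since $r_{ij}$ is locally Lipschitz, it has no zero in $(0,T)$. Equation (2.1) now gives local $C^1$ convergence to a motion with zero angular momentum.

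By (3.3), the operators $\dot x^k(x^k)^{-1}$ converge locally uniformly, along a further subsequence, to some $P$ with $\dot x=Px$. Hence the rank of $x$ is constant on $(0,T)$. ∎

*Proof of Theorem 4.* Lemma 2 on $(0,2t)$ gives $\|\dot x(s)-\dot x(t)\|\le Cs^{-1/3}$ for $s\le t$. So the limit velocity exists.

*Existence.* Let $x^k$ be the direct motion which starts at $x^0$ and has the shape of $ka$ at time $k$. Put $v^k=\dot x^k(k/2)$. Integrating (3.5) gives

$$\|x^k(k)-x^0-kv^k\|\le Ck^{2/3}.$$

So a subsequence of $v^k$ tends to some $v$ with the shape of $a$. Lemma 4 gives a direct motion from $x^0$ with $\|\dot x(t)-v\|\le Ct^{-1/3}$.

*Uniqueness.* Let $y$ be a second such motion, with distances $s_{ij}$ and $\tilde P=\dot yy^{-1}$. Put

$$\mu(t)=\operatorname{tr}\big((P-\tilde P)(xx^*-yy^*)\big).$$

Then $\mu(0)=0$. Applying (3.2), for each of $P$ and $\tilde P$, to both $x$ and $y$, we obtain

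$$\dot\mu=\|\dot y-Py\|^2+\|\dot x-\tilde Px\|^2+\sum_{i<j}m_im_j(r_{ij}^{-3}-s_{ij}^{-3})(s_{ij}^2-r_{ij}^2). \tag{3.7}$$

All the terms on the right are nonnegative.

Choose an isometry $R$ such that $yR$ and $x$ have the same limit velocity, and put $\eta=yR-x$. Replacing $y$ by $yR$ does not change $\mu$. Expansion gives

$$\mu=2\langle\dot\eta,\eta\rangle-\langle(P+\tilde P)\eta,\eta\rangle\le2\langle\dot\eta,\eta\rangle,$$

because $P,\tilde P\ge0$ by (3.3) with $\beta=\infty$.

If $a$ has no collision, both accelerations are $O(t^{-2})$. Hence $\dot\eta=O(t^{-1})$ and $\eta=O(\log t)$, so $\limsup_{t\to\infty}\mu\le0$. Thus $\mu\equiv0$. By (3.7), $\dot y=Py$, and so $y=x$. ∎

*Proof of Theorem 5.* A motion from rest is even in time, so it is direct on $(-\tau,\tau)$. Along it $U\ge|h|$. By (3.5), $|h|t\le Ct^{1/3}$ for $t<\tau$, and therefore

$$\tau\le C|h|^{-3/2}. \tag{3.8}$$

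Lemma 2 gives the extension to $\tau$. The shape there is degenerate, by the definition of $\tau$.

*Injectivity.* For $0<t\le\tau$, the motion on $[0,t]$ has the least action among all arcs of duration $t$ with the same final shape. To see this, extend both arcs evenly and apply Theorem 3(a).

Let two motions $x,y$ from rest, both of energy $h$, reach the same shape at times $t_1\le t_2$ in the stated range. If $t_1=t_2$, they are isometric. This is trivial when the common time is zero, and follows from Theorem 3(b) otherwise.

Suppose that $\delta=t_2-t_1>0$, and let $J_1,J_2$ be the two actions. Compare $y$ with the arc which rests at $x(0)$ for time $\delta$ and then follows $x$. This gives

$$J_2\le J_1+|h|\delta .$$

Next compare $x$ with $y|_{[\delta,t_2]}$. The Lagrangian along $y$ equals $\|\dot y\|^2+|h|$, so

$$J_1\le J_2-\int_0^\delta(\|\dot y\|^2+|h|)dt<J_2-|h|\delta .$$

This also holds when $t_1=0$. The two inequalities are incompatible.

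*The image of $S$.* Let $G_1$ be nondegenerate with $U(G_1)>-h$. For $t>0$, consider the direct motion on $(-t,t)$ with both end shapes equal to $G_1$. By uniqueness, $x(-s)=x(s)R$ for some isometry $R$. Setting $s=0$ gives $R=\mathrm{id}$, so $\dot x(0)=0$.

Its energy $h(t)=-U(x(0))$ is continuous in $t$, by Lemma 4 and uniqueness. By (3.5), $\|x(t)-x(0)\|\le Ct^{2/3}$, so $h(t)\to-U(G_1)$ as $t\to0$. By (3.8), $h(t)\to0$ as $t\to\infty$. Hence $h(t)=h$ for some $t$.

*Continuity.* Let $G_k\to G$ in $\Sigma_h$, and choose convergent initial configurations. The times $\tau(G_k)$ are bounded by (3.8). They are bounded away from zero by continuous dependence on initial data. The end configurations are bounded by (3.5).

Apply Lemma 4 on the intervals $(-\tau(G_k),\tau(G_k))$, along any subsequence for which $\tau(G_k)\to\tau'$. The limit is direct on $(-\tau',\tau')$, is at rest with shape $G$ at time $0$, and has a degenerate end shape. So $\tau'=\tau(G)$ and this end shape is $\Phi(G)$. Thus $\tau$ and $\Phi$ are continuous.

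*The image of $\Phi$.* Put $\nu=n(n+1)/2-1$. Radial projection identifies $\Sigma_h$ with the convex set $\{G>0,\ \operatorname{tr}G=1\}$, hence with $\mathbb R^\nu$. The degenerate shapes form the boundary of the positive semidefinite cone, which is also homeomorphic to $\mathbb R^\nu$. By invariance of domain, $\Phi$ is a homeomorphism onto an open set. By (2.2) the regular simplex collapses homothetically, so this set contains the total collision.

Finally, suppose that $\Phi(G_k)\to G'$ with $U(G')=-h$. Write $x^k,\tau_k$ for the corresponding motions and times. Conservation of energy gives $\dot x^k(\tau_k)\to0$. By (3.5) and (3.8), the $x^k$ are uniformly bounded.

If $\tau_k\to0$ along a subsequence, then by (3.5) the shapes on $[0,\tau_k]$ tend uniformly to $G'$, so $A$ stays bounded. Then (2.1) gives $x^k(\tau_k)=(\mathrm{id}+o(1))x^k(0)$. This operator is invertible, which is impossible.

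So $\tau_k\ge\varepsilon>0$. By (2.2) and boundedness, $A\ge c\,\mathrm{id}$ with $c>0$ independent of $k$. Since $P(0)=0$, the Riccati equation gives $P(t)\le-ct\,\mathrm{id}$. Therefore

$$\langle\dot x^k(\tau_k),x^k(\tau_k)\rangle\le-c\varepsilon\|x^k(\tau_k)\|^2 .$$

The left side tends to zero and the right side to $-c\varepsilon\operatorname{tr}G'<0$. This contradiction completes the proof. ∎

## 4. Examples

We now apply Theorem 1 in $X=\mathbb R^3$ to motions with nonzero angular momentum.

**Example 1.** Consider a spatial motion of three bodies with arbitrary masses. Let $F$ be a plane through the origin containing the angular momentum vector. Suppose that the orthogonal projection of the triangle on $F$ is nondegenerate for $0<t<T$. Then the motion is a global minimum for its ends.

Indeed, the projection is the invertible operator $Y=x|_F$, and it solves $\ddot Y=-AY$. Its angular momentum is the component of the angular momentum vector normal to $F$, which is zero. So $P=\dot YY^{-1}$ is symmetric and (R) holds.

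If the projection is also nondegenerate at both ends, the minimum is unique. In that case $P$ is continuous on $[0,T]$, and by (3.2) no nonzero $\eta\in H^1_0$ has $q(\eta)=0$.

**Example 2.** Let $x$ be a planar relative equilibrium of any number of bodies. Then $A$ is constant; let $\lambda$ be its largest eigenvalue. By Lemma 1, (R) holds exactly when $T\le\pi/\sqrt\lambda$, and one may take

$$P(t)=\sqrt A\,\cot(t\sqrt A).$$

So $x$ is a global minimum in $\mathbb R^3$ up to this time. After it, $x$ is not even a strong local minimum.

For Lagrange's triangle, with any masses, the critical time corresponds to half a turn. For Euler's solution with unit masses at $-1,0,1$, the eigenvalues of $A$ are $5/4$ and $3$. The first is the squared angular velocity, so the critical angle of rotation is $\pi\sqrt{5/12}$.

**Remark.** Under (R) we have $\dot P<0$, so $P$ is invertible except at no more than $n$ instants. Away from these, $Q=-P^{-1}$ satisfies $\dot Q=-\mathrm{id}-QAQ$. The pointwise inequality in the proof of Proposition 1, with $\theta=1$, then gives

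$$H(x-Qp,\dot x+p)-H(x,\dot x)\le\langle\dot x,p\rangle+\langle\ddot x,Qp\rangle-\tfrac12\langle p,\dot Qp\rangle\quad\text{for all }p.$$

This is the dual inequality of [10, Theorem 1], with no restriction on the size of $p$. The function $Q$ may have poles, as allowed there. In Example 2 it equals $-A^{-1/2}\tan(t\sqrt A)$, a matrix version of the function in the second example of [10].

## References

[1] A. Albouy, *Lambert's theorem: geometry or dynamics?*, Celestial Mech. Dynam. Astronom. 131 (2019).

[2] A. Albouy and A. Chenciner, *Le problème des n corps et les distances mutuelles*, Invent. Math. 131 (1998), 151–184.

[3] V. Barutello and S. Terracini, *Action minimizing orbits in the n-body problem with simple choreography constraint*, Nonlinearity 17 (2004), 2015–2039.

[4] D. Berti, D. Polimeni and S. Terracini, *On the regularity of solutions to the Hamilton–Jacobi equations for the N-body problem*, arXiv:2507.19170.

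[5] S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Program. 95 (2003), 329–357.

[6] A. Chenciner, *Action minimizing solutions of the Newtonian n-body problem: from homology to symmetry*, Proc. ICM (Beijing, 2002), Vol. III; arXiv:math/0304449.

[7] A. Chenciner and J. Féjoz, *Unchained polygons and the N-body problem*, Regul. Chaotic Dyn. 14 (2009), 64–115.

[8] M. Fenucci, *Local minimality properties of circular motions in $1/r^\alpha$ potentials and of the figure-eight solution of the 3-body problem*, arXiv:2201.01205.

[9] D. L. Ferrario and S. Terracini, *On the existence of collisionless equivariant minimizers for the classical n-body problem*, Invent. Math. 155 (2004), 305–362.

[10] E. Galewska, *A general statement of dual first-order sufficient optimality conditions for the generalized problem of Bolza*, Demonstratio Math. 36, No. 3 (2003).

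[11] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007), 229–260.

[12] G. Loeper, *The reconstruction problem for the Euler–Poisson system in cosmology*, Arch. Ration. Mech. Anal. 179 (2006), 153–216.

[13] E. Maderna and A. Venturelli, *Viscosity solutions and hyperbolic motions: a new PDE method for the N-body problem*, Ann. of Math. 192 (2020), 499–550.

[14] C. Marchal, *How the method of minimization of action avoids singularities*, Celestial Mech. Dynam. Astronom. 83 (2002), 325–353.

[15] R. Moeckel, R. Montgomery and A. Venturelli, *From brake to syzygy*, Arch. Ration. Mech. Anal. 204 (2012), 1009–1060.

[16] R. Montgomery, *Infinitely many syzygies*, Arch. Ration. Mech. Anal. 164 (2002), 311–340.

[17] R. Montgomery, *Oscillating about coplanarity in the 4 body problem*, Invent. Math. 218 (2019), 113–144.

[18] W. T. Reid, *Riccati Differential Equations*, Academic Press, New York, 1972.

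[19] A. Tsygvintsev, *On some collinear configurations in the planar three-body problem*, Nonlinearity 36 (2023).

[20] V. Zeidan, *A modified Hamilton–Jacobi approach in the generalized problem of Bolza*, Appl. Math. Optim. 11 (1984), 97–109.

[21] *The figure eight is the unique action minimiser in its symmetry class*, preprint, arXiv:2612.12537 (2026).
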